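# Random Probing for Multimode Diagnosis of Stable Systems with Unknown Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when an auxiliary input can reveal the active mode in a finite family of stable discrete-time linear systems with unknown initial state. The disturbance is unknown, may be impossible to decouple, and may react causally to the input. For inputs in a compact set and disturbances in compact convex sets, we prove a dichotomy. If a certain invariant set is nonempty for some pair of modes, no scheme has worst-case error below $1/2$. Otherwise, a random open-loop probe and a bank of scalar correlators reach error $\beta$ in $O(\ln(1/\beta))$ steps, even under additional independent zero-mean noise with only bounded variance. Under power bounds on long windows, the critical probe-to-disturbance ratio is given by an $\mathcal H_\infty$ model-matching problem. In particular, arbitrarily weak random probes succeed on systems where all weak deterministic probes fail. Finally, for two modes with no separate noise and with disturbance channels of full row rank on the unit circle, we find the optimal error exponent in the weak-probe limit, including its constant.

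## 1. Introduction

Faults and changes of operating condition are often modeled as transitions among finitely many linear modes. A supervisor must then infer the active mode from measurements that also carry the effect of unknown loads, neglected nonlinearities and neighboring subsystems. These disturbances rarely have a reliable statistical model. They may also depend on the state, so that they respond to any test signal the supervisor injects.

Dong, Sharifi Kolarijani and Mohajerin Esfahani [1] diagnose switched affine systems with a bank of filters, each of which cancels a scalar reference signal in one mode. For sub-Gaussian noise, their thresholds depend logarithmically on the false-alarm probability. They leave open the design of inputs that separate the modes with guaranteed probability under an unknown disturbance. This paper characterizes, for stable modes, when such inputs exist.

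### 1.1. Literature review

*Decoupling:* Classical residual generators remove the unknown input algebraically [1, 2, 3]. This requires a rank condition. If the transfer matrix from the disturbance to the output has full row rank, the only linear filter that removes the disturbance is zero.

*Active diagnosis:* Guaranteed methods seek an input that makes the output sets of different modes disjoint. They cover polyhedral bounds [4], energy bounds [5], zonotopes [6], closed-loop designs [7] and persistent test signals [8]. The inputs are deterministic, so the worst disturbance effectively knows them in advance. Statistical designs, such as the recent [9], rely instead on a noise model.

*Randomized inputs:* The use of a random input to average out an arbitrary disturbance is known in estimation [10], where the disturbance is independent of the input. Dynamic watermarking [11] uses a private random input to expose attacks.

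The closest converse results concern adversarial hypothesis testing [12, 13]. For memoryless finite-alphabet channels, Modak et al. [13] show that shared randomness gives a positive error exponent exactly when two convex sets of channels are disjoint. They also show that deterministic inputs can do worse. In our problem the disturbance also steers a hidden state, and the answer depends on whether it can hide the mode *causally*.

### 1.2. Main contributions

All results concern Schur stable modes, with the mode constant during an experiment. The converses in Theorems 3.1, 3.3 and 3.7 cover all schemes, including nonlinear, randomized and closed-loop ones.

- **Exact condition under amplitude bounds.** For compact convex disturbance sets, diagnosis is possible if and only if a set recursion reaches the empty set for each pair of modes (Theorem 3.1). The diagnosis time is then logarithmic in the error probability. The noise need only be independent, centered and of bounded variance.
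- **Critical probing power.** Under power bounds, we identify the threshold between exponentially small error and error at least $1/2$ (Theorem 3.3). The case of equality is left open. The threshold vanishes exactly when, for each pair, a model-matching equation has no stable causal solution (Corollary 3.4). Deterministic schemes cannot attain it in general (Proposition 3.5 and Section 5).
- **Optimal exponent for weak probes.** For two modes with full-row-rank disturbance channels and no separate noise, the error exponent is asymptotic to $\kappa^2\delta^2/(8\Gamma^2)$ as $\delta\to0$ (Theorem 3.7). Here $\delta^2$ and $\Gamma^2$ are the probe and disturbance powers, and $\kappa$ is an $\mathcal H_2$ model-matching distance.

Section 2 formulates the problems and Section 3 states the results. The proofs are in Section 4, followed by examples in Section 5 and open questions in Section 6.

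**Notation.** The Euclidean norm is $|\cdot|$ and the Frobenius norm is $|\cdot|_F$. For a signal $s$, we write $\|s\|_I$ for its $\ell^2$ norm on $I\subset\mathbb Z$, and $\|s\|=\|s\|_{\mathbb Z}$. Signals given on $[0,T)$ are extended by zero. We call $s$ *$(a,b)$-bounded* if
$$\|s\|_I\le a\sqrt{|I|}+b\quad\text{for every finite interval } I .$$
Thus $a^2$ bounds the power on long windows, and $b$ allows short bursts.

A *filter* $\Lambda=\sum_{l\in\mathbb Z}\Lambda_l\mathfrak q^{-l}$ is a real rational matrix without poles on the unit circle, where $\mathfrak q$ is the forward shift. It acts by two-sided convolution, and its coefficients decay exponentially. The causal filters form $\mathcal{RH}_\infty$. The norm $\|\Lambda\|_1$ is the sum of the operator norms of the $\Lambda_l$, $\|\Lambda\|_2^2=\sum_l|\Lambda_l|_F^2$, and $\|\Lambda\|_\infty$ is the $\ell^2$ gain. By Minkowski's inequality,
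$$s \text{ is }(a,b)\text{-bounded}\ \Longrightarrow\ \Lambda s\text{ is }(\|\Lambda\|_1a,\|\Lambda\|_1b)\text{-bounded}.\tag{1.1}$$
If $H$ has full row rank on the unit circle, $H^+=H^*(HH^*)^{-1}$. For causal $G$, the block lower-triangular Toeplitz matrix $\mathcal T_L(G)$ gives its zero-state response over $L$ steps.

## 2. Model Description and Problem Statement

### 2.1. Model description

In mode $h\in\{1,\dots,n\}$, the system is
$$\begin{aligned}x(k+1)&=A_hx(k)+B_hu(k)+E_hd(k)+W_h\omega(k),\\ y(k)&=C_hx(k)+F_hd(k)+D_h\omega(k).\end{aligned}\tag{2.1}$$
Here $u$ is the auxiliary input, or *probe*, $d$ is the disturbance and $\omega$ is noise. Any linear controller already in place is included in the matrices. Throughout, every $A_h$ is Schur stable, as in the feasibility conditions of [1]. Put
$$G_h=C_h(\mathfrak qI-A_h)^{-1}B_h,\qquad H_h=C_h(\mathfrak qI-A_h)^{-1}E_h+F_h,\qquad \Delta_{ij}=G_i-G_j .$$

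A *scheme* with horizon $T$ draws a random seed. It chooses $u(k)$ from the seed and $y(0),\dots,y(k-1)$, and reports a mode $\hat\sigma$ after seeing $y(T-1)$. A *deterministic* scheme has no seed. All maps are measurable.

An *environment of size $b$* consists of a random element $\chi$, independent of the seed, and a disturbance law
$$d(k)=f_k\big(\chi,u(0),\dots,u(k)\big).$$
The element $\chi$ determines $x(0)$ and $\omega$. The vectors $\omega(k)$ are mutually independent, with
$$\mathbf E\,\omega(k)=0,\qquad \mathbf E|\omega(k)|^2\le b,\qquad \mathbf E|x(0)|^2\le b .$$
The environment may be chosen with knowledge of the mode and of the scheme. In particular, $d$ can be any causal function of the state and the probe that obeys the constraints below.

We consider two types of constraints.

- **(A) Amplitude bounds.** $u(k)\in\mathcal U$ and $d(k)\in\mathcal D_h$, where $\mathcal U$ is compact, $\mathcal D_h$ is compact and convex, and all these sets are nonempty.
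- **(P) Power bounds.** $u$ is $(\delta,b_u)$-bounded and $d$ is $(\Gamma,b)$-bounded, where $\delta,\Gamma>0$.

The scheme must obey its constraint for every seed and output record. The disturbance must obey its constraint in every run. The sets $\mathcal D_h$ need not contain the origin, so (A) includes affine terms such as the constant reference of [1].

### 2.2. Problem statements

The minimax probability of misdiagnosis is
$$p_T=\inf_{\text{schemes}}\ \max_h\ \sup_{\text{environments of size } b}\mathbf{Pr}[\hat\sigma\ne h].$$
It depends on $b$, and under (P) also on $b_u$.

**Problem 1.** (Diagnosability) Determine when $p_T\to0$, and construct a scheme that achieves this.

**Problem 2.** (Optimal diagnosis time) Under (P), determine the best exponential rate of decay of $p_T$ when the probe is much weaker than the disturbance.

## 3. Main Results

### 3.1. Amplitude bounds: an exact dichotomy

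A *correlator* for the pair $(i,j)$ consists of a block length $L$, a finite set of waveforms $\mathcal W\subset\mathbb R^{Ln_u}$, a map $V:\mathcal W\to\mathbb R^{Ln_y}$, a clipping level $R$ and a threshold $g$. On each of $M$ consecutive blocks it applies a waveform $\mathbf u_m$, drawn independently and uniformly from $\mathcal W$. From the stacked outputs $\mathbf y_m$ it computes
$$r=\frac1M\sum_{m=0}^{M-1}\operatorname{sat}_R\langle V(\mathbf u_m),\mathbf y_m\rangle,\tag{3.1}$$
where $\operatorname{sat}_R$ is the projection onto $[-R,R]$. Mode $i$ wins if $r>g$, and mode $j$ wins otherwise.

A *correlator bank* divides the horizon equally among the $n(n-1)/2$ pairs and treats them in turn. Steps left over from rounding use a fixed admissible input, which is zero under (P). The bank reports the mode that wins all its comparisons, or an arbitrary mode if there is none.

Under (A), choose nonempty compact convex sets $X_h$ with
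$$A_hX_h+B_h\mathcal U+E_h\mathcal D_h\subset X_h .$$
A large ball in a norm for which $A_h$ is a contraction will do. Define the *masking sets* by $\mathcal S^0_{ij}=X_i\times X_j$ and the following recursion. A pair $(x,x')\in X_i\times X_j$ belongs to $\mathcal S^{L+1}_{ij}$ if, for every $u\in\mathcal U$, there are $d\in\mathcal D_i$ and $d'\in\mathcal D_j$ with
$$\begin{gathered}C_ix+F_id=C_jx'+F_jd',\\ (A_ix+B_iu+E_id,\ A_jx'+B_ju+E_jd')\in\mathcal S^L_{ij}.\end{gathered}\tag{3.2}$$

**Theorem 3.1** (Diagnosability under amplitude bounds). *Consider (2.1) with Schur stable modes under (A).*

*(a) Suppose that for each pair $i\neq j$, the set $\mathcal S^L_{ij}$ is empty for some $L$. Then for every $b$ there are $c_1,c_2>0$ such that a correlator bank achieves $p_T\le c_1e^{-c_2T}$ for all $T$.*

*(b) Otherwise, for all sufficiently large $b$, we have $p_T\ge1/2$ for all $T$. This holds even without noise.*

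*Proof.* See Section 4.2.

In particular, the criterion does not depend on the choice of the $X_h$, and feedback in the probe does not enlarge the class of diagnosable systems.

**Remark 3.2** (Computation). The pair $(V,g)$ is a hyperplane separating two convex sets. In [4] the separated objects are outputs for one input. Here they are tables of causal responses to many inputs. If $\mathcal U$, $\mathcal D_h$ and $X_h$ are polytopes, the probe can use the vertices of $\mathcal U$, and $(V,g)$ is found by a linear program whose size is exponential in $L$.

### 3.2. Power bounds: the critical probing level

Define
$$\gamma_{ij}=\sup_{L\ge1,\ v\in\mathbb R^{Ln_y}}\frac{|\mathcal T_L(\Delta_{ij})^\top v|}{|\mathcal T_L(H_i)^\top v|+|\mathcal T_L(H_j)^\top v|}\in[0,\infty],\tag{3.3}$$
with $0/0=0$. Consider also the model-matching equation
$$H_iQ_1+H_jQ_2=\Delta_{ij},\qquad Q_1,Q_2\in\mathcal{RH}_\infty.\tag{3.4}$$

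**Theorem 3.3** (Critical probing level). *Consider (2.1) with Schur stable modes under (P).*

*(a) Suppose $\delta\gamma_{ij}>\Gamma$ for all $i\ne j$. Then there is $b_u$ such that, for every $b$, a correlator bank achieves $p_T\le c_1e^{-c_2T}$ for some $c_1,c_2>0$ and all $T$. Each correlator uses only two waveforms $\pm w$.*

*(b) Suppose $\delta\gamma_{ij}<\Gamma$ for some $i\neq j$. Then for every $b_u$ there is $b$ such that $p_T\ge1/2$ for all $T$, even without noise.*

*(c) With $\inf\emptyset=\infty$,*
$$\gamma_{ij}=\sup_{0<\lambda<1}\ \inf\left\{\left\|\begin{bmatrix}\sqrt\lambda\,Q_1\\ \sqrt{1-\lambda}\,Q_2\end{bmatrix}\right\|_\infty:\ (3.4)\text{ holds}\right\}.$$

*Proof.* See Section 4.3.

The weight $\lambda$ plays the same role as in the deterministic theory [5]. The inequality $\delta\gamma_{ij}>\Gamma$ says that some finite experiment of energy $\delta^2$, *started from rest*, separates the two modes against disturbances of energy $\Gamma^2$. Repeating that experiment with random signs removes the effect of the unknown state. By part (b), no other scheme has a lower threshold.

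**Corollary 3.4** (Arbitrarily weak probes). *In the setting of Theorem 3.3, the conclusion of part (a) holds for all $\delta,\Gamma>0$ if and only if (3.4) is unsolvable for every pair $i\ne j$. Moreover, for every complex vector $\nu$ and every $z$ with $1\le|z|\le\infty$,*
$$\gamma_{ij}\ge\frac{|\nu^*\Delta_{ij}(z)|}{|\nu^*H_i(z)|+|\nu^*H_j(z)|}.\tag{3.5}$$

*Proof.* See Section 4.3.

Decoupling needs a loss of rank at every $z$. By (3.5), random probing needs only one zero of $[H_i\ H_j]$ with $1\le|z|\le\infty$ whose direction is not shared by $\Delta_{ij}$. The next result shows that zeros outside the unit circle do not give weak deterministic probes this advantage.

**Proposition 3.5** (Failure of deterministic schemes). *Under (P), suppose that for some $i\ne j$ the matrix $H_j$ has full row rank on the unit circle and $\delta\|H_j^+\Delta_{ij}\|_1\le\Gamma$. For every $b_u$ there is $b$ such that every deterministic scheme, of any horizon and with or without feedback, errs in some mode and some nonrandom noise-free environment of size $b$.*

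*Proof.* See Section 4.3.

**Remark 3.6** (Real-time diagnosis). Let the mode follow an unknown nonrandom signal $\sigma(k)$, and assume $\sup_k\mathbf E|x(k)|^2\le b$. Run the bank of Theorem 3.1(a) or 3.3(a) in rounds of length $T=\lceil c_2^{-1}\ln(c_1/\beta)\rceil$ with fresh seeds, holding the latest decision. If $\sigma$ is constant on $[t-2T,t]$, the last complete round lies in that interval, and so $\mathbf{Pr}[\hat\sigma(t)\ne\sigma(t)]\le\beta$. No sub-Gaussian assumption is used.

### 3.3. Performance certificates: the optimal exponent

Let $n=2$, $\Delta=\Delta_{12}$, and define
$$\mathcal E_-(\delta)=\sup_{b_u}\ \inf_b\ \liminf_{T\to\infty}\frac{-\ln p_T}{T}.$$
Define $\mathcal E_+(\delta)$ in the same way with $\limsup$.

**Theorem 3.7** (Optimal exponent for weak probes). *Consider two Schur stable modes under (P), with $W_h=0$ and $D_h=0$. Suppose that $H_1$ and $H_2$ have full row rank on the unit circle, and let*
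$$\kappa=\inf_{Q_1,Q_2\in\mathcal{RH}_\infty}\ \max_{h=1,2}\big\|H_h^+(\Delta-H_1Q_1-H_2Q_2)\big\|_2.\tag{3.6}$$
*Then, for fixed $\Gamma$,*
$$\lim_{\delta\to0}\frac{\mathcal E_-(\delta)}{\delta^2}=\lim_{\delta\to0}\frac{\mathcal E_+(\delta)}{\delta^2}=\frac{\kappa^2}{8\Gamma^2}.$$
*Moreover, $\kappa>0$ if and only if $\gamma_{12}=\infty$.*

*Proof.* See Section 4.4.

The rank hypothesis describes a case in which nothing can be decoupled. When $\kappa>0$, the optimal diagnosis time is, in the sense of these limits,
$$T\approx\frac{8\Gamma^2}{\kappa^2\delta^2}\ln\frac1\beta .$$
The proof constructs a filter $\Psi$ for which both $\Psi H_h$ are causal. The strictly anticausal part of $\Psi\Delta$ is the part of the difference between the modes that no causal disturbance can cancel, and its norm is $\kappa$. The rate is approached by passing white binary noise through the time reversal of this part.

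## 4. Technical Proofs of Main Results

### 4.1. Noise with bounded variance

The first lemma reduces the analysis of (3.1) to the noise-free case. Truncation is a standard way to obtain exponential bounds from a variance assumption; see [14]. Here we must also account for the persistence of an outlier in the state.

**Lemma 4.1** (Clipping). *Fix a mode, a size $b$, a vector $\bar x$, and $L,\mathcal W,V$. Let $y^0$ be the output produced by the actual signals $u$ and $d$ from the initial state $\bar x$ with $\omega=0$. Suppose that $Y_m^0=\langle V(\mathbf u_m),\mathbf y^0_m\rangle$ satisfies $|Y_m^0|\le K$. For every $\varepsilon>0$ and every sufficiently large $R$,*
$$\mathbf{Pr}\Big[\Big|r-\frac1M\sum_mY^0_m\Big|>\varepsilon\Big]$$
*decays exponentially in $M$, uniformly over environments of size $b$.*

*Proof.* It suffices to prove this with $7\varepsilon$ in place of $\varepsilon$. Put $Y_m=\langle V(\mathbf u_m),\mathbf y_m\rangle$. By linearity,
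$$Y_m-Y_m^0=\alpha_m(x(0)-\bar x)+\sum_{s<(m+1)L}\alpha_{m,s}\omega(s),$$
with row vectors that depend only on $\mathbf u_m$. By stability, there are $K_1$ and $\rho\in(0,1)$ with
$$|\alpha_m|\le K_1\rho^{2m},\qquad|\alpha_{m,s}|\le K_1\rho^{2(m-\lfloor s/L\rfloor)}.$$
Let $K_2=K_1(L+1)/(1-\rho)$ and $\tau=R/(4K_2)$. Split $\omega=\omega'+\mu+\omega''$, where
$$\omega''=\omega\mathbf 1_{\{|\omega|>\tau\}},\qquad\mu=\mathbf E[\omega\mathbf 1_{\{|\omega|\le\tau\}}].$$
Then $\omega'$ is centered, $|\omega'|\le2\tau$ and $|\mu|\le b/\tau$. The contribution $N_m$ of $\omega'$ to $Y_m$ satisfies $|N_m|\le R/2$. The contribution of $\mu$ is at most $\varepsilon$ in absolute value for large $R$.

Call block $m$ *spoiled* if $K_2\rho^m|x(0)-\bar x|>\varepsilon$, or if
$$K_2\rho^{m-\lfloor s/L\rfloor}|\omega''(s)|>\varepsilon\quad\text{for some }s<(m+1)L .$$
In an unspoiled block, the initial state and $\omega''$ together contribute at most $\varepsilon$. For $R\ge2K+4\varepsilon$, no clipping occurs there, and $|\operatorname{sat}_RY_m-Y_m^0-N_m|\le2\varepsilon$. In any block, this difference is at most $2R$. It therefore suffices to show that, up to exponentially small probability, $|\sum_mN_m|\le\varepsilon M$ and at most $2\varepsilon M/R$ blocks are spoiled.

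Given the probe, $\sum_mN_m$ is a sum over $s$ of $LM$ independent centered terms bounded by $R/2$. Hoeffding's inequality gives the first claim.

For the second, let $n_s$ count the integers $l\ge0$ with $K_2\rho^l|\omega''(s)|>\varepsilon$. The $n_s$ are independent, and Chebyshev's inequality gives
$$\mathbf{Pr}[n_s>l]\le\frac{b}{\max\{\tau,\varepsilon\rho^{-l}/K_2\}^2}\le b\,\tau^{-3/2}(K_2\rho^l/\varepsilon)^{1/2}.$$
Summing over $l$ yields $\mathbf E\rho^{-n_s/4}\le1+K_3R^{-3/2}$, with $K_3$ independent of $R$. Hence
$$\mathbf{Pr}\Big[\sum_{s<LM}n_s>\varepsilon M/R\Big]\le\rho^{\varepsilon M/(4R)}\exp(K_3LMR^{-3/2}),$$
which decays exponentially in $M$ when $R$ is large. By Chebyshev's inequality again, the initial state spoils more than $\varepsilon M/R$ blocks with probability $O(\rho^{2\varepsilon M/R})$. ∎

Under both (A) and (P), the signals $u$ and $d$ are uniformly bounded. Thus a constant $K$ as in the lemma exists, and $\sup_k\mathbf E|x(k)|^2$ is bounded independently of $T$. Each comparison in a bank is therefore an experiment of the same type, with a larger fixed $b$ and with the earlier probes included in $\chi$. By a union bound, it suffices to treat one pair of modes, one of which is the true mode.

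### 4.2. Proof of the amplitude dichotomy

*Proof of Theorem 3.1.* We drop the indices $ij$. By induction, the sets $\mathcal S^L$ are compact, convex and decreasing.

*Part (b).* If all of them are nonempty, so is $\mathcal S^\infty=\bigcap_L\mathcal S^L$. Fix $(x,x')\in\mathcal S^\infty$ and $u\in\mathcal U$. The sets of pairs $(d,d')$ satisfying (3.2) are nonempty, compact and decreasing in $L$. Some pair therefore gives equal outputs and a successor in $\mathcal S^\infty$. The relation between $(x,x',u)$ and such pairs has a compact graph, so it admits a Borel selection.

Start modes $i$ and $j$ at the two components of a point of $\mathcal S^\infty$, with $\omega=0$. In either mode, the disturbance simulates both states and applies its own component of the selection. The two outputs agree for every input sequence. For each seed the scheme makes the same decision in both modes, so the two error probabilities sum to at least one.

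*Part (a), reduction to finitely many inputs.* For a nonempty finite set $\mathcal U_0\subset\mathcal U$, define $\mathcal S^L(\mathcal U_0)$ by the same recursion with $u\in\mathcal U_0$. These sets are compact and shrink as $\mathcal U_0$ grows. We claim that their intersection over all $\mathcal U_0$ is $\mathcal S^L$.

The intersection clearly contains $\mathcal S^L$, with equality for $L=0$. Assume equality for $L$, let $(x,x')$ belong to every $\mathcal S^{L+1}(\mathcal U_0)$, and fix $u\in\mathcal U$. As $\mathcal U_0$ ranges over the finite sets containing $u$, the feasible pairs $(d,d')$ form compact sets with the finite intersection property. A common element has its successor in $\mathcal S^L$. This proves the claim.

By compactness, $\mathcal S^L=\emptyset$ implies $\mathcal S^L(\mathcal U_0)=\emptyset$ for some finite $\mathcal U_0$. If $\mathcal U$ is a polytope, its vertices suffice, because (3.2) is preserved under convex combinations of $(u,d,d')$.

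*Part (a), separation.* Let $\mathcal W=\mathcal U_0^L$. An initial state in $X_h$ and causal maps
$$d_k:\mathcal U_0^{k+1}\to\mathcal D_h,\qquad 0\le k<L,$$
determine a table $(\mathbf y(\mathbf u))_{\mathbf u\in\mathcal W}$ of noise-free outputs of mode $h$. The set $\mathcal Y_h$ of these tables is an affine image of a compact convex set.

Suppose that $\mathcal Y_i$ and $\mathcal Y_j$ share a table. Backward induction on $l$ shows that the two states reached after any $l$ inputs form a point of $\mathcal S^{L-l}(\mathcal U_0)$. The case $l=L$ is the invariance of $X_i$ and $X_j$, and the case $l=0$ is a contradiction.

The two sets are therefore strictly separated. There are $V$, $g$ and $\varepsilon>0$ such that
$$\frac1{|\mathcal W|}\sum_{\mathbf u\in\mathcal W}\langle V(\mathbf u),\mathbf y(\mathbf u)\rangle\quad\begin{cases}\ge g+3\varepsilon&\text{on }\mathcal Y_i,\\ \le g-3\varepsilon&\text{on }\mathcal Y_j.\end{cases}$$

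Let the true mode be $i$, and take $\bar x\in X_i$ in Lemma 4.1. The state that generates $y^0$ stays in $X_i$. Given $\chi,\mathbf u_0,\dots,\mathbf u_{m-1}$, the map $\mathbf u_m\mapsto\mathbf y_m^0$ is thus a table in $\mathcal Y_i$, and the conditional mean of $Y^0_m$ is at least $g+3\varepsilon$. The Azuma–Hoeffding inequality and Lemma 4.1 give $r\ge g+\varepsilon$, except with exponentially small probability. Mode $j$ is symmetric. ∎

### 4.3. Proofs of results on the probing level

We use the rational version of Leech's factorization theorem.

**Lemma 4.2** (Leech [15]; rational case [16, 17]). *Let $H,\Delta\in\mathcal{RH}_\infty$ have the same number of rows, and let $\gamma>0$. There is $Q\in\mathcal{RH}_\infty$ with $HQ=\Delta$ and $\|Q\|_\infty\le\gamma$ if and only if*
$$|\mathcal T_L(\Delta)^\top v|\le\gamma\,|\mathcal T_L(H)^\top v|\quad\text{for all }L\text{ and }v .$$

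The usual statement uses Toeplitz operators on $\ell^2(\mathbb N)$. It is equivalent because finitely supported vectors are dense. A real solution is obtained by taking real parts of the coefficients.

*Proof of Theorem 3.3.* Write $\Delta=\Delta_{ij}$.

*Part (c).* For $s,t\ge0$,
$$(s+t)^2=\inf_{0<\lambda<1}\Big(\frac{s^2}{\lambda}+\frac{t^2}{1-\lambda}\Big).$$
Hence $\gamma\ge\gamma_{ij}$ if and only if, for every $\lambda$, the inequality of Lemma 4.2 holds with $H=[H_i/\sqrt\lambda\ \ H_j/\sqrt{1-\lambda}]$. The lemma gives the formula.

*Part (a).* Choose $L$ and $v$ for which the ratio in (3.3) exceeds $\Gamma/\delta$. Set
$$w=\delta\sqrt L\,\frac{\mathcal T_L(\Delta)^\top v}{|\mathcal T_L(\Delta)^\top v|},\qquad\mathcal W=\{\pm w\},\qquad V(\pm w)=\pm v .$$
Each block has energy $\delta^2L$. The probe of the whole bank is therefore $(\delta,\delta\sqrt{2L_{\max}})$-bounded, where $L_{\max}$ is the largest block length. Define
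$$g_h=\langle v,\mathcal T_L(G_h)w\rangle,\qquad s_h=\Gamma\sqrt L\,|\mathcal T_L(H_h)^\top v| .$$
The choice of $v$ gives $g_i-s_i>g_j+s_j$. Let $g$ be the midpoint of these two numbers.

Write $\mathbf u_m=e_mw$ and take $\bar x=0$. In mode $h$,
$$Y_m^0=g_h+e_m\langle\mathcal T_L(H_h)^\top v,\mathbf d_m\rangle+e_m\iota_m,$$
where $\iota_m$ is the contribution of the noise-free state at time $mL$. By the Cauchy–Schwarz inequality and (P), the average of the middle terms is at most $s_h+O(M^{-1/2})$ in absolute value. The variable $\iota_m$ is bounded and determined by $\chi,e_0,\dots,e_{m-1}$, so the last terms are bounded martingale differences. The Azuma–Hoeffding inequality and Lemma 4.1 finish the proof.

*Part (b).* A fixed $\lambda$ controls only a weighted sum of the two disturbance energies. To control each of them, we adapt $\lambda$ online, following Blackwell's approachability principle [18].

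Choose $\gamma>\gamma_{ij}$, a positive integer $N$ and $\Gamma_0>0$ such that
$$(1+2/N)\gamma^2\delta^2<\Gamma_0^2<\Gamma^2 .$$
For each $\lambda\in\{l/(N+2):1\le l\le N+1\}$, part (c) gives a solution of (3.4) with
$$\lambda\|Q_1^\lambda s\|^2+(1-\lambda)\|Q_2^\lambda s\|^2\le\gamma^2\|s\|^2\quad\text{for all }s.\tag{4.1}$$
Let $u^m$ be the restriction of $u$ to the block $[mL,(m+1)L)$. With $x(0)=0$ and $\omega=0$, use the disturbances
$$d^i=-\sum_mQ_1^{\lambda_m}u^m,\qquad d^j=\sum_mQ_2^{\lambda_m}u^m,$$
where $\lambda_m$ depends only on earlier blocks. These laws are causal, and (3.4) gives $G_iu+H_id^i=G_ju+H_jd^j$. It remains to make them admissible.

We have $|u(k)|\le\delta+b_u$, and only finitely many exponentially decaying filters are involved. Hence the total contribution of all earlier blocks to either disturbance has norm at most $K_0$ on block $m$, with $K_0$ independent of $L$ and $m$. Fix $L$ so large that
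$$(1+2/N)\gamma^2(\delta\sqrt L+b_u)^2\le\Gamma_0^2L-1,\qquad\Gamma_0+K_0/\sqrt L\le\Gamma.\tag{4.2}$$
For $l=1,2$, put $a_l(m)=\|Q_l^{\lambda_m}u^m\|^2$ and
$$\xi_l(0)=0,\qquad\xi_l(m+1)=\max\{0,\ \xi_l(m)+a_l(m)-\Gamma_0^2L\}.$$
Let $\pi=\xi_1(m)/(\xi_1(m)+\xi_2(m))$, with $0/0=0$, and choose
$$\lambda_m=\frac{\lfloor N\pi\rfloor+1}{N+2}.$$
Then $\pi\le(1+2/N)\lambda_m$ and $1-\pi\le(1+2/N)(1-\lambda_m)$. By (4.1) and (4.2), at step $m$,
$$\xi_1a_1+\xi_2a_2\le(\xi_1+\xi_2)(\Gamma_0^2L-1).$$
The $a_l(m)$ are uniformly bounded, so for some constant $K'$,
$$|\xi(m+1)|^2\le|\xi(m)|^2-2\big(\xi_1(m)+\xi_2(m)\big)+K' .$$
Thus $|\xi|$ cannot increase when it exceeds $K'/2$. Its increments are bounded, so $|\xi(m)|\le\bar\xi$ for a constant independent of $u$ and $T$.

Over any $J$ consecutive blocks we now have $\sum_ma_l(m)\le\Gamma_0^2LJ+\bar\xi$. On these blocks each disturbance has norm at most
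$$\Gamma_0\sqrt{LJ}+\bar\xi^{1/2}+K_0\sqrt J\le\Gamma\sqrt{LJ}+\bar\xi^{1/2}.$$
Any interval $I$ is covered by consecutive blocks with $LJ\le|I|+2L$. Both disturbances are therefore $(\Gamma,b)$-bounded with $b=\Gamma\sqrt{2L}+\bar\xi^{1/2}$. Since the outputs agree, $p_T\ge1/2$. ∎

*Proof of Corollary 3.4.* By Theorem 3.3(c), $\gamma_{ij}$ is finite if and only if (3.4) is solvable. Parts (a) and (b) give the first claim. For any $\gamma>\gamma_{ij}$ and any $\lambda$, evaluate at $z$ a solution of weighted norm at most $\gamma$. The maximum principle gives
$$|\nu^*\Delta_{ij}(z)|^2\le\gamma^2\Big(\frac{|\nu^*H_i(z)|^2}{\lambda}+\frac{|\nu^*H_j(z)|^2}{1-\lambda}\Big).$$
Taking the infimum over $\lambda$ and $\gamma$ proves (3.5). ∎

*Proof of Proposition 3.5.* Let $u$ be the input that the scheme generates in mode $i$ when $x(0)$, $d$ and $\omega$ vanish. In mode $j$, use the fixed sequence $d=H_j^+\Delta_{ij}u$ and the initial state
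$$x(0)=\sum_{k<0}A_j^{-1-k}E_jd(k).$$
By (1.1), this environment is admissible for some $b$ independent of the scheme and of $T$. Its response to $u$ is $G_ju+H_jd=G_iu$. By induction on time, the scheme generates the same input and sees the same output in both modes. It errs in at least one of them. ∎

### 4.4. Proof of the optimal exponent

**Lemma 4.3** (Whitening). *Under the hypotheses of Theorem 3.7, there are $\lambda\in[0,1]$ and a square filter $\Psi$ such that $\Psi H_1,\Psi H_2\in\mathcal{RH}_\infty$ and*
$$\|\Psi s\|^2=\lambda\|H_1^+s\|^2+(1-\lambda)\|H_2^+s\|^2\quad\text{for all }s\in\ell^2.\tag{4.3}$$
*The filter $\Phi=\Psi\Delta=\sum_l\phi_l\mathfrak q^{-l}$ satisfies $\sum_{l<0}|\phi_l|_F^2=\kappa^2$. Moreover, $\kappa=0$ if and only if (3.4) is solvable.*

*Proof.* Write the square of the maximum in (3.6) as a maximum of convex combinations with weight $\lambda\in[0,1]$. The resulting function is convex in $Q$ and affine in $\lambda$. By the minimax theorem, there is a $\lambda$ for which its infimum over $Q$ equals $\kappa^2$. Put
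$$\Pi=\lambda(H_1H_1^*)^{-1}+(1-\lambda)(H_2H_2^*)^{-1}.$$
This matrix is positive definite on the unit circle.

The Smith form over the principal ideal domain $\mathcal{RH}_\infty$ [19] gives $[H_1\ H_2]=N\tilde N$. Here $N$ is square and invertible on the unit circle, and $\tilde N\in\mathcal{RH}_\infty$ has a right inverse in $\mathcal{RH}_\infty$. Take a spectral factorization $N^*\Pi N=O^*O$ with $O,O^{-1}\in\mathcal{RH}_\infty$, and set $\Psi=ON^{-1}$. Then $\Psi^*\Psi=\Pi$, which is (4.3).

The matrix $\Psi[H_1\ H_2]=O\tilde N$ belongs to $\mathcal{RH}_\infty$ and has a right inverse there. Thus $\Psi(H_1Q_1+H_2Q_2)$ ranges over all causal filters of its size, and
$$\kappa^2=\inf_{P\in\mathcal{RH}_\infty}\|\Phi-P\|_2^2=\sum_{l<0}|\phi_l|_F^2 .$$
The infimum is attained at the causal part of $\Phi$. It vanishes exactly when (3.4) is solvable. ∎

*Proof of Theorem 3.7.* The last assertion follows from Lemma 4.3 and Theorem 3.3(c). We prove the two bounds on the exponent separately.

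**Achievability.** We may assume $\kappa>0$. Fix a small $\varepsilon>0$. The letter $c$ denotes constants that depend only on the system and on $\Gamma$. The $O(\cdot)$ and $o(\cdot)$ terms refer to $T\to\infty$ and are uniform over environments of size $b$.

*Step 1: the probe.* Choose $\ell$ with $\sum_{l=0}^{\ell-1}|\phi_{-1-l}|_F^2\ge(1-\varepsilon)\kappa^2$. Let $e(k)$, $k\in\mathbb Z$, be independent and uniform on $\{\pm1\}^{n_y}$, and set
$$\tilde u(k)=\frac{1-\varepsilon}{\kappa}\sum_{l=0}^{\ell-1}\phi_{-1-l}^\top e(k-l).$$
Then
$$\mathbf E|\tilde u(k)|^2\le(1-\varepsilon)^2,\qquad\mathbf E\langle e(k+1),(\Phi\tilde u)(k)\rangle\ge(1-\varepsilon)^2\kappa .$$

Divide time into blocks of length $L$. For $k\in[0,T)$, let $\hat u(k)=\tilde u(k)$ if the energy of $\tilde u$ from the start of the current block through time $k$ is at most $L$. In all other cases let $\hat u(k)=0$. The sequence $\tilde u$ is bounded, stationary and finitely dependent. By the law of large numbers, we can fix $L$ so that $\mathbf E|\tilde u(k)-\hat u(k)|\le\varepsilon$ on $[0,T)$. The probe $u=\delta\hat u$ is $(\delta,\delta\sqrt{2L})$-bounded.

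Let $J=\{k:\varepsilon T\le k<(1-\varepsilon)T\}$ and
$$S=\sum_{k\in J}\langle e(k+1),(\Phi\hat u)(k)\rangle .$$
Since $\|\Phi\|_1<\infty$, we have $\mathbf ES\ge(\kappa-c\varepsilon)T-O(1)$. Changing one $e(k)$ changes at most $\ell+L$ values of $\hat u$, and hence changes $S$ by a bounded amount. McDiarmid's inequality gives, after enlarging $c$ and for large $T$,
$$\mathbf{Pr}[S<(\kappa-c\varepsilon)T]\le e^{-c_\varepsilon T},\tag{4.4}$$
where $c_\varepsilon>0$ does not depend on $\delta$ or $b$.

*Step 2: the decision.* Let $r_h=y-G_hu$ on $[0,T)$, extended by zero, and put
$$Z_h=\sum_{k\in J}\langle e(k+1),(\Psi r_h)(k)\rangle .$$
Call $h$ *plausible* if $\|H_h^+r_h\|_J\le(1+\varepsilon)\Gamma\sqrt T$. If exactly one mode is plausible, report it. Otherwise report a mode that minimizes $|Z_h|$.

*Step 3: boundary terms.* Let $h$ be the true mode, $h'$ the other mode, and $s=H_hd$. Choose $\rho<1$ strictly larger than the decay ratios of $A_1$, $A_2$, $\Psi$, $H_1^+$ and $H_2^+$. Except with probability at most $b\rho^{\varepsilon T}$, we have $|x(0)|\le\rho^{-\varepsilon T/2}$. We work on this event and outside the event in (4.4).

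The difference $r_h-s$ is the free response on $[0,T)$, is bounded on $[T,\infty)$, and vanishes at negative times. The difference $r_2-r_1-\Delta u$ is bounded and supported on $[T,\infty)$. Hence, uniformly on $J$ and for $\Lambda\in\{\Psi,H_1^+,H_2^+\}$,
$$\Lambda r_h=\Lambda s+O(\rho^{\varepsilon T/2}),\qquad\Lambda(r_2-r_1)=\Lambda\Delta u+O(\rho^{\varepsilon T/2}).\tag{4.5}$$
In particular, $Z_2-Z_1=\delta S+o(1)$ and $Z_h=Z+o(1)$, where
$$Z=\sum_{k\in J}\langle e(k+1),(\Psi s)(k)\rangle .$$

*Step 4: consequences of an error.* Since $H_h^+H_h$ is an orthogonal projection, $\|H_h^+s\|\le\|d\|\le\Gamma\sqrt T+b$. So $h$ is plausible for large $T$. An error therefore requires that $h'$ be plausible and that $|Z_h|\ge|Z_{h'}|$. The second condition gives $|Z_h|\ge|Z_2-Z_1|/2$, and so
$$|Z|\ge t:=\tfrac12\delta(\kappa-c\varepsilon)T.\tag{4.6}$$

Plausibility of $h'$, together with (4.5) and (1.1), gives
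$$\|H_{h'}^+s\|_J\le\big((1+\varepsilon)\Gamma+c\delta\big)\sqrt T+O(1).$$
By (1.1), the signal $H_{h'}^+s$ is $(c,cb)$-bounded. It also decays exponentially away from $[0,T)$, so its norm outside $J$ is at most $c\sqrt{\varepsilon T}+O(1)$. Combining these bounds in (4.3), for large $T$ we get
$$\|\Psi s\|^2\le\Omega:=(\Gamma+c\sqrt\varepsilon+c\delta)^2T.\tag{4.7}$$

*Step 5: the martingale bound.* Because $\Psi H_h$ is causal, $(\Psi s)(k)$ is determined by $\chi$ and the $e(l)$ with $l\le k$. The inequality $\cosh x\le e^{x^2/2}$ and successive conditioning give
$$\mathbf E\exp\big(\theta Z-\tfrac12\theta^2\|\Psi s\|_J^2\big)\le1\quad\text{for all }\theta\in\mathbb R .$$
With $\theta=\pm t/\Omega$, the probability that (4.6) and (4.7) both hold is at most $2e^{-t^2/(2\Omega)}$. Consequently,
$$\mathcal E_-(\delta)\ge\min\left\{c_\varepsilon,\ \varepsilon\ln\frac1\rho,\ \frac{\delta^2(\kappa-c\varepsilon)^2}{8(\Gamma+c\sqrt\varepsilon+c\delta)^2}\right\}.$$
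Divide by $\delta^2$, let $\delta\to0$, and then let $\varepsilon\to0$. This gives $\liminf_{\delta\to0}\mathcal E_-(\delta)/\delta^2\ge\kappa^2/(8\Gamma^2)$.

**Converse.** The disturbance will cancel what it can and imitate a white input in the remaining channel.

*Step 1: an ideal Gaussian environment.* Fix $\varepsilon>0$. Choose $Q_1,Q_2\in\mathcal{RH}_\infty$ such that the filters
$$\Theta=\Delta-H_1Q_1-H_2Q_2,\qquad\Lambda_h=H_h^+\Theta$$
satisfy $\|\Lambda_h\|_2\le\kappa+\varepsilon$ for $h=1,2$. Let $K_1=\max_h\|Q_h\|_1$ and $K_2=\max_h\|\Lambda_h\|_1$. For small $\delta$, put
$$a=\Gamma-(K_1+K_2)\delta>0,\qquad\varsigma=\frac{a}{(1+\varepsilon)(\kappa+\varepsilon)}.$$
Let $\zeta(0),\dots,\zeta(T-1)$ be independent $\mathcal N(0,\varsigma^2I)$ vectors, drawn in advance as part of $\chi$. The *ideal* disturbances are
$$d=-Q_1u+\Lambda_1\zeta\ \text{ in mode 1},\qquad d=Q_2u+\Lambda_2\zeta\ \text{ in mode 2}.$$
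Let $x(0)$ be the state generated by the values of $\Lambda_h\zeta$ at negative times. Its second moment is bounded independently of $T$. With
$$G_0=G_1-H_1Q_1-\Theta/2=G_2+H_2Q_2+\Theta/2,$$
the output is
$$y=G_0u+\Theta z,\qquad z=\zeta\pm u/2,\tag{4.8}$$
with the plus sign in mode 1 and the minus sign in mode 2.

Fix any scheme. Since $G_0$ and $\Theta$ are causal, $u(k)$ is the same function of the seed and $z(0),\dots,z(k-1)$ in both modes. The decision is likewise a common function of the seed and $z$. Let $P_\pm$ be the two laws of the pair (seed, $z$), and let $P_0$ be the law obtained from (4.8) with $z=\zeta$. Then
$$\frac{dP_\pm}{dP_0}=\exp\Big(\pm\frac{\Sigma}{2\varsigma^2}-\frac{\|u\|^2}{8\varsigma^2}\Big),\qquad\Sigma=\sum_{k<T}\langle u(k),z(k)\rangle.\tag{4.9}$$
Here $\|u\|^2\le U:=(\delta\sqrt T+b_u)^2$. The Gaussian exponential martingale gives, for each $\eta>0$,
$$P_0[|\Sigma|>\eta T]\le2\exp\big(-\eta^2T^2/(2\varsigma^2U)\big).\tag{4.10}$$

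*Step 2: enforcing the power bound.* Cover $[0,T)$ by $\lceil T/L\rceil$ consecutive blocks of length $L$. Let $\mathcal G$ be the event that $\|\Lambda_hz\|_I\le a\sqrt L$ for both $h$ and every block $I$.

Under $P_0$ we have $\mathbf E\|\Lambda_hz\|_I^2\le L\varsigma^2\|\Lambda_h\|_2^2\le La^2/(1+\varepsilon)^2$. By Markov's inequality, each constraint holds with probability at least $\pi_\varepsilon=1-(1+\varepsilon)^{-2}$. The Gaussian correlation inequality [20] states that $P(A\cap B)\ge P(A)P(B)$ for a centered Gaussian measure and closed symmetric convex sets $A,B$. Each constraint defines such a set, so
$$P_0[\mathcal G]\ge\pi_\varepsilon^{2\lceil T/L\rceil}.\tag{4.11}$$

On $\mathcal G$, the restriction of $\Lambda_h\zeta=\Lambda_hz\mp\Lambda_hu/2$ to $[0,T)$ is $(\Gamma-K_1\delta,b')$-bounded, where $b'=a\sqrt{2L}+K_2b_u$. This boundedness property depends only on $\zeta$. Define the *actual* disturbance to be the ideal one when the property holds, and zero otherwise.

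The actual disturbance is causal in $u$ and always $(\Gamma,b'+K_1b_u)$-bounded. The environment is therefore admissible for some $b$ independent of $T$ and of the scheme. Whenever the ideal run lies in $\mathcal G$, the actual run coincides with it.

*Step 3: the error bound.* Given $\eta>0$, choose $L$ so large that
$$\frac2L\ln\frac1{\pi_\varepsilon}<\min\Big\{\eta,\ \frac{\eta^2}{2\varsigma^2\delta^2}\Big\}.$$
By (4.10) and (4.11), $P_0[\mathcal G,\ |\Sigma|\le\eta T]\ge e^{-\eta T}$ for large $T$, uniformly over schemes. By (4.9), the sum of the two actual error probabilities is at least
$$P_+[\hat\sigma=2,\ \mathcal G]+P_-[\hat\sigma=1,\ \mathcal G]\ge\exp\Big(-\eta T-\frac{\eta T}{2\varsigma^2}-\frac U{8\varsigma^2}\Big).$$
Since $\eta$ and $b_u$ were arbitrary, $\mathcal E_+(\delta)\le\delta^2/(8\varsigma^2)$. Divide by $\delta^2$, let $\delta\to0$, and then let $\varepsilon\to0$. This gives $\limsup_{\delta\to0}\mathcal E_+(\delta)/\delta^2\le\kappa^2/(8\Gamma^2)$. ∎

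## 5. Illustrative Examples

Consider the loss of an actuator in the system
$$x_1(k+1)=x_2(k)+\theta u(k)+\alpha_0d(k),\qquad x_2(k+1)=\alpha_1d(k),\qquad y=x_1+\omega,$$
where $\theta=1$ in mode 1 and $\theta=0$ in mode 2. Then $\Delta=\mathfrak q^{-1}$ and $H_1=H_2=H=\alpha_0\mathfrak q^{-1}+\alpha_1\mathfrak q^{-2}$. We compare
$$\text{Case I: }(\alpha_0,\alpha_1)=(2,-1),\qquad\text{Case II: }(\alpha_0,\alpha_1)=(1,-2).$$
The two disturbance channels have the same gain at every frequency. Neither can be decoupled, since there is only one output.

### 5.1. Power bounds

In Case I, equation (3.4) reads $Q_1+Q_2=(2-\mathfrak q^{-1})^{-1}$, whose right-hand side has $\mathcal H_\infty$ norm one. Theorem 3.3(c) gives $\gamma_{12}=\sup_\lambda\sqrt{\lambda(1-\lambda)}=1/2$. The critical level is $\delta=2\Gamma$.

In Case II, $H(2)=0$ and $\Delta(2)\ne0$. Hence $\gamma_{12}=\infty$, and every $\delta>0$ suffices. Here
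$$H^{-1}\Delta=-\sum_{l\ge1}2^{-l}\mathfrak q^{l}.$$
Proposition 3.5 shows that every deterministic scheme fails when $\delta\le\Gamma$.

Without the noise $\omega$, Theorem 3.7 applies to Case II with $\Psi=H^{-1}$ and $\kappa^2=1/3$. The optimal exponent is $(1+o(1))\,\delta^2/(24\Gamma^2)$. Up to truncation, the probe is binary noise passed through a first-order filter with pole $1/2$, the mirror image of the zero.

### 5.2. Amplitude bounds

Let $|u(k)|\le\delta$ and $|d(k)|\le\Gamma$, and put $\psi(k)=x_2(k)-x_2'(k)+u(k)$. Equal outputs at time $k+1$ force $d(k)-d'(k)=-\psi(k)/\alpha_0$. Masking therefore requires
$$\psi(k+1)=-\frac{\alpha_1}{\alpha_0}\psi(k)+u(k+1),\qquad|\psi(k)|\le2\alpha_0\Gamma .$$

In Case I the recursion has pole $1/2$. From rest it keeps $|\psi|\le2\delta$, while the constant input $\delta$ drives $\psi$ to $2\delta$ from any state. By Theorem 3.1, diagnosis is possible exactly when $\delta>2\Gamma$.

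In Case II the pole is $2$. Choosing $u(k)=\pm\delta$ with the sign of $x_2(k)-x_2'(k)$ gives $|\psi(k)|\ge(2^{k+1}-1)\delta$. Thus $\mathcal S^L_{12}=\emptyset$ once $(2^{L-1}-1)\delta>2\Gamma$. Every $\delta>0$ suffices, and the block length grows only logarithmically in $\Gamma/\delta$.

## 6. Conclusion and Future Directions

For stable modes and the convex disturbance classes studied here, the obstruction to active diagnosis is the ability of the disturbance to equalize two modes causally. Under amplitude bounds this ability is described by an invariant set. Under power bounds it is measured by an $\mathcal H_\infty$ model-matching problem. In the two-mode setting of Theorem 3.7, an $\mathcal H_2$ problem gives the exact cost in diagnosis time of using a weak probe.

Several questions remain. We have not decided the boundary case $\delta\gamma_{ij}=\Gamma$, and we give no a priori bound on the block length in Theorem 3.1. The exact exponent is open for more than two modes and in the presence of separate noise. It would also be useful to treat unstable mismatched loops, where probing and stabilization must be designed together.
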